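\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\BCK}{\mathsf{BCK}}
\newcommand{\BCI}{\mathsf{BCI}}
\newcommand{\BCH}{\mathsf{BCH}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\vout}{v_{\mathrm{out}}}

\title{\textbf{The Identities of BCK- and BCI-Algebras \\ Have No Finite Basis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We prove that the varieties generated by all BCK-algebras and by all BCI-algebras are not finitely based. Both classes are defined by a few equations and one quasi-identity, and our result says that no finite set of valid equations can replace the quasi-identity, even when only equations are to be derived. More strongly, no variety between these two has a basis in finitely many variables, and for each such variety it is PSPACE-hard to decide whether a finite algebra is a member. The same conclusions hold for the varieties generated by pocrims, by involutive pocrims and by bounded BCK-algebras. For BCH-algebras the answer is the opposite: all of their identities follow from $xx=0$, $(xy)z=(xz)y$, $x0=x$ and $x(x(0y))=0y$.
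\end{abstract}

\section{Introduction}
Many algebras of logic are given by a hybrid basis, which consists of finitely many equations and the antisymmetry rule that $xy=yx=0$ implies $x=y$. The best known examples are BCK- and BCI-algebras \cite{Iseki,IT}, together with the wider class of BCH-algebras of Hu and Li \cite{HL}. Wro\'nski \cite{Wronski} proved that BCK-algebras are not closed under homomorphic images, so none of the three classes is equational. Ramani and Kumar \cite{RK} therefore keep the quasi-identity when they compress the equational axioms of BCH-algebras into one short equation.

Wro\'nski's theorem leaves a basic question unanswered. The quasi-identity is also a means of deriving \emph{equations}; in \cite{RK}, for instance, it is used to obtain $x0=x$. Can finitely many equations do all of this work? In other words, is the variety generated by each class finitely based? There are reasons to expect that it is. Komori showed that BCC-algebras, a noncommutative relative of BCK-algebras, do not form a variety \cite{Komori2} and yet generate a finitely based one \cite{Komori1}. Cornish \cite{Cornish} showed that every finite BCK-algebra generates a finitely based variety. For the full class of BCK-algebras, the closest result that we know is Nagayama's theorem \cite{Nagayama}: if the two sides of a BCK-identity are not identically $0$, they have the same head variable. See \cite{BR} for further background on this quasivariety.

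We answer the question for all three classes. For BCH-algebras four equations suffice (Theorem~\ref{thm:bch}). Our main result is that the identities of BCK-algebras, and those of BCI-algebras, have no basis in finitely many variables (Theorem~\ref{thm:nfb}). The proof also covers pocrims, which Higgs \cite{Higgs} showed not to form a variety. We then prove that recognizing the finite homomorphic images of BCK-algebras is PSPACE-hard (Theorem~\ref{thm:hard}), although finite BCK-algebras themselves can be recognized in polynomial time. We know of no earlier proof of these results.

The obstruction is easiest to see in a pocrim, where $+$ is available and $\ast$ behaves like a subtraction. Start with $x+y_0+y_1$. Subtract $y_0$, add $y_2$, subtract $y_1$, add $y_3$, and continue until $y_{n-1}$ has been subtracted. Finally add back $y_0,\dots,y_{n-1}$. The result is always $x+y_0+\dots+y_n$, because two separate chains of inequalities lead from either term to the other. We construct finite algebras that tell the two terms apart, while their subalgebras with few generators satisfy every valid identity. Short identities of this kind, such as $z(z(zx))=zx$, are classical, and related expansions generate the affine type retractions studied by Regnier and Urzyczyn \cite{RU}.

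\section{Background and Notation}
We consider algebras $(X,\ast,0)$ of type $(2,0)$. When $\ast$ is the only binary operation in use we denote it by juxtaposition, with brackets associated to the left. A \emph{BCH-algebra} satisfies:
\begin{itemize}
    \item[\textbf{(B1)}] $xx=0$
    \item[\textbf{(B2)}] if $xy=yx=0$, then $x=y$
    \item[\textbf{(B3)}] $xyz=xzy$
\end{itemize}
By (B3), the notation $xM=xy_1\cdots y_n$ is unambiguous for a finite multiset $M=\{y_1,\dots,y_n\}$. We will also use the equations:
\begin{itemize}
    \item[\textbf{(B4)}] $x0=x$
    \item[\textbf{(B5)}] $x(x(0y))=0y$
\end{itemize}

A \emph{BCI-algebra} is a BCH-algebra satisfying $(xy)(xz)(zy)=0$, and a \emph{BCK-algebra} is a BCI-algebra satisfying $0x=0$. We recall the standard rules of calculation in a BCI-algebra. The relation $x\le y$, defined by $xy=0$, is a partial order. The product $xy$ is increasing in $x$ and decreasing in $y$, and $xy\le z$ is equivalent to $xz\le y$. Moreover,
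\begin{equation}\label{eq:bci}
z(za)\le a,\qquad z(z(za))=za,\qquad z(ay)y\le za .
\end{equation}
The last inequality follows from $(z(ay))(za)\le a(ay)\le y$.

A \emph{pocrim} $(X,+,\ast,0)$ is a commutative monoid with a partial order in which $0$ is least, and with an operation $\ast$ such that
\[ x\ast y\le z \quad\text{if and only if}\quad x\le y+z. \]
Then $+$ is monotone, $(x\ast y)\ast z=x\ast(y+z)$, and $(X,\ast,0)$ is a BCK-algebra with the same order. A pocrim or BCK-algebra is \emph{bounded} if it has a greatest element, named by a constant $1$. It is \emph{involutive} if in addition $1\ast(1\ast x)=x$.

Each of these classes $\mathsf K$ is closed under subalgebras and products. By Birkhoff's theorem, the class $\HH(\mathsf K)$ of homomorphic images of its members is therefore the variety that it generates. It consists of the algebras that satisfy all identities of $\mathsf K$.

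\section{Proof of the Finite Basis for BCH-Identities}

\begin{theorem}\label{thm:bch}
The equations \textup{(B1), (B3), (B4)} and \textup{(B5)} form a basis for $\HH(\BCH)$.
\end{theorem}

Section 3.1 checks that the equations are valid. Section 3.2 represents each of their models as a homomorphic image of a BCH-algebra. The elementary facts in Lemmas~\ref{lem:d} and~\ref{lem:group} are familiar for BCH-algebras (see \cite{DT}). We include proofs because we need them without (B2).

The first three equations define, in dual notation, the CI-algebras of \cite{Meng}. They do not imply (B5). To see this, adjoin to $(\Z/2,-,0)$ an element $p$ that behaves like $1$ in all products, except that $p0=p$. The three equations hold, but $p(p(01))=p\ne01$.

\subsection{Direction 1: The Equations Hold in BCH-Algebras}

\begin{lemma}\label{lem:d}
Let $X$ satisfy \textup{(B1)} and \textup{(B3)}. Put $d(x)=0(0x)$ and $D=\{0x:x\in X\}$. Then $d$ is an endomorphism with image $D$ that fixes $D$ pointwise, and $ga=0(ag)\in D$ for all $g\in D$ and $a\in X$.
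\end{lemma}
\begin{proof}
We have $xyx=xxy=0y$. Hence $0x=(xy)(xy)x=(0y)(xy)$, and so
\[ (0x)(0y)=(0y)(xy)(0y)=0(xy). \]
Thus $x\mapsto 0x$ and $d$ are endomorphisms. If $xy=0$, then $0x=xyx=0y$. Applying this to $(0(0y))y=(0y)(0y)=0$ gives $d(0y)=0y$. Finally, for $g\in D$ we have $ga=0(0g)a=(0a)(0g)=0(ag)$.
\end{proof}

\begin{proof}[Proof of (B4) and (B5)]
Work in a BCH-algebra, and put $g=0y$ and $a=x(xg)$. Then $ag=(xg)(xg)=0$, and $ga=0(ag)=0$ by Lemma~\ref{lem:d}. So (B2) gives (B5). Taking $y=0$ gives $x(x0)=0$. Since also $x0x=00=0$, (B2) gives (B4).
\end{proof}

\subsection{Direction 2: Every Model is an Image of a BCH-Algebra}
Let $X$ satisfy (B1), (B3), (B4) and (B5).

\begin{lemma}\label{lem:group}
The set $D$ is an abelian group in which $gh=g-h$. If $g\in D$ and $ag=0$, then $a=g$, and $aV=0$ for every finite multiset $V$ with $\sum_{v\in V}d(v)=g$.
\end{lemma}
\begin{proof}
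Put $g+h=g(0h)=0(0g)(0h)$. By (B3) this operation is commutative and satisfies $(g+h)+k=(g+k)+h$, so it is associative. Also $g+0=g$ and $g+(0h)=gh$, which proves the first assertion. If $ag=0$, then $a=a0=a(ag)=g$ by (B4) and (B5). Then $aV\in D$ by Lemma~\ref{lem:d}, so $aV=d(aV)=g-g=0$.
\end{proof}

Let $G$ be the free abelian group on the set $X$. We define \emph{trees} by recursion. An \emph{expression} is a formal symbol $x[M]$, where $x\in X$ and $M$ is a finite multiset of trees and nonzero elements of $G$. Its degree is $\deg x[M]=x-\deg M\in G$. Here $\deg g=g$ for $g\in G$, and the degree of a multiset is the sum of the degrees of its members. We write $+$ for multiset union.

Let $M'=U+\{g_1,\dots,g_n\}$, where $U$ consists of trees and the $g_i$ lie in $G$. Say that $M$ \emph{covers} $M'$ if, for some numbering of the $g_i$,
\[ M\supseteq U+V_2+\dots+V_n \quad\text{with } \deg V_i=g_i \text{ for } 2\le i\le n. \]
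For $n\le1$ this means $M\supseteq U$. An expression $x[M]$ \emph{collapses} if $M$ has a member $u=x[M']$ such that $M-\{u\}$ covers $M'$. The trees are the expressions that do not collapse. Note that a collapsing expression still collapses when $M$ is enlarged.

Let $F$ be the disjoint union of $G$ and the set of trees. Define $s0=s$. For $t\neq0$ define
\[
st=\begin{cases} x[M+\{t\}] & \text{if } s=x[M] \text{ and } x[M+\{t\}] \text{ does not collapse},\\ \deg s-\deg t&\text{otherwise.}\end{cases}
\]
In all cases $\deg(st)=\deg s-\deg t$.

\begin{lemma}\label{lem:F}
$F$ is a BCH-algebra.
\end{lemma}
\begin{proof}
Every multiset covers itself, which gives (B1). Equation (B3) is clear if its first argument lies in $G$ or one of the others is $0$. Otherwise $x[M]tt'$ equals $x[M+\{t,t'\}]$ if this expression does not collapse, and equals its degree if it does. This is symmetric in $t$ and $t'$.

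For (B2), define the height of a tree $x[M]$ to be one more than the greatest height of a tree in $M$, or $0$ if there is none. We claim that if $s=x[M]$ is a tree and $st=0$, then $t$ is a tree, and either $t$ has smaller height than $s$, or $t=x[M']$ and $M$ covers $M'$.

Indeed, $t\ne0$, and $x[M+\{t\}]$ collapses and has degree $0$. Let $u=x[U+\{g_1,\dots,g_n\}]$ witness the collapse, and write
\[ M+\{t\}=\{u\}+U+V_1+V_2+\dots+V_n, \]
where $V_1$ collects the members not used in the covering (also when $n=0$). If $n\ge1$, comparing degrees gives $\deg V_1=g_1$. The added copy of $t$ cannot lie in any $V_i$, since the remaining parts would then show that $x[M]$ collapses. So it lies in $U$ or is $u$, and these are the two alternatives of the claim.

Now let $st=ts=0$, so that $\deg s=\deg t$. If both lie in $G$, they are equal. Otherwise both are trees. Neither alternative of the claim increases height, so $s=x[M]$ and $t=x[M']$, where $M$ and $M'$ cover each other. Hence $M=U+\{h_1,\dots,h_m\}$ and $M'=U+\{g_1,\dots,g_n\}$ with the same tree part $U$, and $\sum h_j=\sum g_i$. We may assume $n\ge m$ and $n\geq1$. The $h_j$ can then be divided into $n$ parts with sums $g_1,\dots,g_n$. No part is empty, because $g_i\ne0$. So every part is a singleton and $M=M'$.
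\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bch}]
Define $\varphi\colon F\to X$ as follows. On $G$ it is the group homomorphism into $D$ that sends each generator $x$ to $d(x)$. On trees, $\varphi(x[M])=x\varphi(M)$. This map is onto, and $d(\varphi(s))=\varphi(\deg s)$ by induction.

We show that $\varphi(st)=\varphi(s)\varphi(t)$. This is immediate if $t=0$ or $st$ is a tree. In the other cases it is enough to prove $\varphi(s)\varphi(t)\in D$, since this element then equals its image under $d$, which is $\varphi(\deg s-\deg t)$. For $s\in G$ we use Lemma~\ref{lem:d}.

It remains to show that $x\varphi(M)\in D$ whenever $x[M]$ collapses. Take $u$, $U$, $g_i$ and $V_i$ as in the definition, and put $a=x\varphi(U)\varphi(u)$. Then
\[ a\,\varphi(g_1)\cdots\varphi(g_n)=\varphi(u)\varphi(u)=0. \]
If $n=0$, then $a=0\in D$. Otherwise (B3) and Lemma~\ref{lem:group} allow us to replace $\varphi(g_i)$ by $\varphi(V_i)$ for $i=2,\dots,n$ in turn, and then give $a\,\varphi(V_2)\cdots\varphi(V_n)=\varphi(g_1)\in D$. In both cases, multiplying on the right by the remaining members of $\varphi(M)$ keeps us in $D$. Thus $X$ is a homomorphic image of the BCH-algebra $F$.
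\end{proof}

\section{Proof that BCK- and BCI-Identities Have No Finite Basis}

\begin{theorem}\label{thm:nfb}
Let $\mathcal V$ be a variety with $\HH(\BCK)\subseteq\mathcal V\subseteq\HH(\BCI)$, or the variety generated by all pocrims, by all involutive pocrims, or by all bounded BCK-algebras. For every $k$ there is a finite algebra outside $\mathcal V$ all of whose subalgebras with at most $k$ generators belong to $\mathcal V$. Consequently $\mathcal V$ has no equational basis in finitely many variables.
\end{theorem}

We use only two properties of $\mathcal V$: it contains the appropriate reduct of every involutive pocrim, and it satisfies every BCI-identity.

Section 4.1 proves a normal form theorem for lattice walks. Section 4.2 attaches an algebra to a finite automaton, and gives a criterion for a subalgebra to satisfy \emph{all} pocrim identities. Section 4.3 passes to identities in $\ast$ alone, and Section 4.4 constructs the automata.

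\subsection{Walks and Boxes}
Fix an integer $N\ge2$ and a nontrivial finite abelian group $\Gamma$, whose elements we call \emph{letters}. Order $\Z^\Gamma$ coordinatewise, and let $\varepsilon_e$ be the unit vector of the letter $e$. A vector $p$ has \emph{size} $|p|=\sum_e p_e$ and \emph{colour} $c(p)=\sum_e p_e\,e\in\Gamma$. For every $r\ge1$ and $\gamma\in\Gamma$, the set of vectors in $\N^\Gamma$ of size $r$ and colour $\gamma$ is finite, and it contains $\varepsilon_\gamma+(r-1)\varepsilon_0$.

A \emph{walk} is a nonempty sequence $w=(p_0,\dots,p_n)$ in $\Z^\Gamma$ such that consecutive entries are comparable and $1\le|p_i|<N$ for all $i$. We write $(w,p)$ for the result of appending $p$. A \emph{stuttering} of $w$ replaces each entry by one or more consecutive copies of it.

Write $w\sqsubseteq w'$ if the two walks have the same first entry and the same last entry, and some stuttering of $w$ is termwise $\le$ a stuttering of $w'$ of equal length. Any two stutterings of one walk have a common stuttering, so $\sqsubseteq$ is a preorder. We call $w$ and $w'$ \emph{equivalent} if $w\sqsubseteq w'\sqsubseteq w$, and denote the class of $w$ by $[w]$.

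\begin{lemma}\label{lem:adj}
Let $w$ end at $p$ and $w'$ end at $p'$, where $p\le p'$. Then $(w,p')\sqsubseteq w'$ if and only if $w\sqsubseteq(w',p)$.
\end{lemma}
\begin{proof}
Given stutterings that witness the first relation, lower all copies of the appended $p'$ to $p$, and then append $p$ to both sequences. Given stutterings that witness the second, raise all copies of the appended $p$ to $p'$, and then append $p'$ to both.
\end{proof}

A walk is a \emph{rising box} if $p_0\le p_i\le p_n$ for all $i$, and a \emph{falling box} if $p_0\ge p_i\ge p_n$ for all $i$. A box lies termwise between $(p_0,\dots,p_0,p_n)$ and $(p_0,p_n,\dots,p_n)$, so it is equivalent to $(p_0,p_n)$.

A \emph{contraction} of a walk either deletes an immediate repetition, or takes a segment of at least three entries that is a box and deletes its interior. Contractions preserve the equivalence class. A walk is \emph{reduced} if it admits no contraction.

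\begin{lemma}\label{lem:reduced}
Equivalent reduced walks are equal.
\end{lemma}
\begin{proof}
Let $w=(p_0,\dots,p_n)$ be reduced and $w\sqsubseteq w'\sqsubseteq w$. By symmetry it suffices to show that $w$ is a subsequence of $w'$, and we may assume $n\ge1$. Choose stutterings $a\le a'\le a''$ of $w,w',w$ of equal length. At time $\theta$, let $a$ be at index $i(\theta)$ of $w$ and let $a''$ be at index $j(\theta)$. The maps $i$ and $j$ are nondecreasing and onto $\{0,\dots,n\}$, and $p_{i(\theta)}\le p_{j(\theta)}$.

Put $f(k)=\max\{j(\theta):i(\theta)=k\}$ and $g(k)=\min\{i(\theta):j(\theta)=k\}$. These maps are nondecreasing, and $p_{g(k)}\le p_k\le p_{f(k)}$. Let $k_0,\dots,k_1-1$ be a maximal interval of indices with $f(k)>k$. Then $f(k_1)=k_1$, so iterating $f$ shows that $p_k\le p_{k_1}$ for $k_0\le k\le k_1$.

Now let $k_0<k\le k_1$. We have $g(k)<k$, because $f(k-1)\ge k$. We also have $g(k)\ge k_0$, because $f(l)\le f(k_0-1)<k_0$ for every index $l<k_0$. Iterating $g$ shows that $p_{k_0}\le p_k$. Thus $(p_{k_0},\dots,p_{k_1})$ is a box, and so $k_1=k_0+1$. It follows that $f(k)\le k+1$ for every $k$. Applying the same argument with time reversed, we obtain $|i(\theta)-j(\theta)|\le1$ for all $\theta$.

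The steps of a reduced walk alternate strictly between up and down. If $p_k$ is greater than its neighbours, then $i(\theta)=k$ forces $j(\theta)=k$. If it is smaller, then $j(\theta)=k$ forces $i(\theta)=k$. Hence there are times $\theta_0<\dots<\theta_n$ with $i(\theta_k)=j(\theta_k)=k$, and $a'$ has the value $p_k$ at time $\theta_k$. Consecutive entries of $w$ are distinct, so $w$ is a subsequence of $w'$.
\end{proof}

\subsection{The Algebra of an Automaton}
A \emph{token} is either $0=(0,0)$ or a pair $\tau=(r,\gamma)$ with $1\le r<N$ and $\gamma\in\Gamma$. We call $|\tau|=r$ its size and $c(\tau)=\gamma$ its colour. A letter $e$ is identified with the token $(1,e)$.

An \emph{automaton} is a finite set $Q$ of states, each having a size $1\le|q|<N$, together with transitions. For each token $\tau$, these specify states $q+\tau$ and $q-\tau$ of sizes $|q|+|\tau|$ and $|q|-|\tau|$, whenever the size in question lies between $1$ and $N-1$. The zero token acts trivially.

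A walk $w$ with $|p_0|=|q|$ determines a \emph{run} from $q$, in which a step $\pm u$ with $u\in\N^\Gamma$ is read as $\pm(|u|,c(u))$. The last state of the run is denoted by $q\cdot w$. A box $w$ is \emph{bad at $q$} if $q\cdot w\ne q\cdot(p_0,p_n)$.

We define two algebras in the signature $(+,\ast,0)$: a finite algebra $A$ and an infinite pocrim $C$. Each consists of \emph{blanks} $b_1,\dots,b_N$, with $|b_r|=r$, and of \emph{regular} elements. A regular element has a \emph{type} (size, colour, kind) in the set
\[ T=\{(0,0,0)\}\cup\bigl(\{1,\dots,N-1\}\times\Gamma\times\{0,1\}\bigr)\subseteq\Z\times\Gamma\times\Z. \]
The constant $0$ is regular of type $(0,0,0)$. If $x$ and $y$ are regular and the sum of their types lies in $T$, then $x+y$ will be a regular element of that type. If they are regular and the difference of their types lies in $T$, then $x\ast y$ will be a regular element of that type. In all other cases both algebras use the following rules, where $r=|x|-|y|$:
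\begin{equation}\label{eq:blank}
x+y=b_{\min(N,\,|x|+|y|)},\qquad
x\ast y=\begin{cases}
0&\text{if $r<0$, or $r=0$ and $x$ is blank},\\
b_r&\text{if $r>0$ and $x$ is blank},\\
b_{r+1}&\text{if $r\ge0$ and $x$ is regular}.
\end{cases}
\end{equation}

\vspace{0.5em}
\noindent\textbf{The algebra $A$.} The regular elements of kind $0$ are the tokens, and each is determined by its type. Those of kind $1$ are the pairs $(q,\gamma)\in Q\times\Gamma$, of type $(|q|,\gamma,1)$. The operations with a result of kind $1$ are
\[ (q,\gamma)+\tau=\tau+(q,\gamma)=(q+\tau,\ \gamma+c(\tau)),\qquad (q,\gamma)\ast\tau=(q-\tau,\ \gamma-c(\tau)). \]
For a subgroup $H$ of $\Gamma$, the blanks and the regular elements with colour in $H$ form a subalgebra $A_H$.

\vspace{0.5em}
\noindent\textbf{The pocrim $C$.} Here we record the walk in place of its final state. We also add an integer coordinate that $A$ does not see. The idea of hiding infinite chains behind a finite algebra comes from the examples of Wro\'nski \cite{Wronski} and Higgs \cite{Higgs}.

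The regular elements of kind $0$ are the pairs $(\lambda,u)\in\Z\times\N^\Gamma$ with $|u|<N$, where $\lambda\ge0$ is required if $u=0$. Such an element has \emph{weight} $(\lambda,u)$, and the constant $0$ is $(0,0)$. The elements of kind $1$ are the triples $(\lambda,q,[w])$, where $\lambda\in\Z$, $q\in Q$, and $w$ is a walk whose first entry has size $|q|$. Such an element has weight $(\lambda,p)$, where $p$ is the last entry of $w$. The size and colour of a regular element are those of the vector in its weight. The sums with a regular result are
\[ (\lambda,u)+(\lambda',u')=(\lambda+\lambda',u+u'),\qquad (\lambda,q,[w])+(\lambda',u)=(\lambda+\lambda',q,[(w,p+u)]), \]
and the latter sum with its arguments exchanged.

Order the weights lexicographically, with $\lambda$ as the leading coordinate and the letters in some fixed order. This is a translation-invariant linear order on $\Z\times\Z^\Gamma$. For distinct $x,y\in C$, put $x<y$ in exactly the following cases:
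\begin{enumerate}[nosep]
\item $|x|<|y|$;
\item $|x|=|y|$ and $x$ is blank;
\item $x$ and $y$ are regular of the same type, and $x$ has smaller weight;
\item $x=(\lambda,q,[w'])$ and $y=(\lambda,q,[w])$ with $w\sqsubseteq w'$.
\end{enumerate}
This is a partial order with least element $0$. The differences with a regular result are specified in the next proof.

\begin{lemma}\label{lem:C}
With this order and addition, $C$ is a pocrim whose operation $\ast$ obeys the rules above.
\end{lemma}
\begin{proof}
In either bracketing, $x+y+z$ has size $\min(N,|x|+|y|+|z|)$. It is regular exactly when all three summands are regular, at most one has kind $1$, and their total size is less than $N$. In that case associativity follows from the equivalence of $(w,p+u,p+u+u')$ and $(w,p+u+u')$. Since $(w,p)$ is equivalent to $w$, the element $0$ is neutral. So $C$ is a commutative monoid.

We must show that $Z=\{z:x\le y+z\}$ has the form $\{z:z\ge z_0\}$, where $z_0$ is as prescribed for $x\ast y$. Let $r=|x|-|y|$. If $r<0$, then $Z=C$. If $x$ is blank and $r\ge0$, then $Z=\{z:|z|\ge r\}$. Both agree with \eqref{eq:blank}.

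Let $x$ be regular and $r\ge0$. Since $|x|<N$, the set $Z$ contains every element of size greater than $r$, and it contains none of size less than $r$. An element $z$ of size $r$ can belong to $Z$ only if $y$ and $z$ are regular and the type of $z$ is the difference of the types of $x$ and $y$. If $y$ is blank, or this difference is not in $T$, we therefore have $z_0=b_{r+1}$. Two cases remain.

Suppose the difference has kind $0$. The elements of this type form a chain, isomorphic to $\N$ if $r=0$ and to $\Z$ otherwise. The weight of $y+z$ increases strictly along the chain. So $Z$ meets the chain in an upward closed set, which contains all elements with large enough $\lambda$ and none with small enough $\lambda$. Its least element is the required $z_0$.

Suppose the difference has kind $1$. Then $x=(\lambda,q,[w'])$, with $w'$ ending at $p'$, and $y=(\lambda',u)$. Put $p=p'-u$ and $z_0=(\lambda-\lambda',q,[(w',p)])$, and let $z=(\lambda'',q'',[w])$ have the same type as $z_0$. If the weights of $z$ and $z_0$ differ, then $x\le y+z$ and $z_0\le z$ both say that $z_0$ has the smaller weight. If the weights agree, the first inequality says that $q''=q$ and $(w,p')\sqsubseteq w'$, and the second says that $q''=q$ and $w\sqsubseteq(w',p)$. These are equivalent by Lemma~\ref{lem:adj}.
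\end{proof}

\begin{lemma}\label{lem:transfer}
Let $H$ be a subgroup of $\Gamma$. Suppose that no box whose entries all have colours in $H$ is bad at any state. Then $A_H$ satisfies every identity of pocrims.
\end{lemma}
\begin{proof}
Take an assignment of variables in $A_H$ and lift it to $C$. A token is lifted to some $(0,u)$ of the same type. An element $(q,\gamma)$ is lifted to $(0,q,[(p)])$, where $|p|=|q|$ and $c(p)=\gamma$. Let $s^A$ and $s^C$ be the resulting values of a term $s$.

Both algebras obey the same rules for types and blanks. By induction on $s$, therefore, $s^A$ and $s^C$ are either the same blank, or regular elements of the same type with colour in $H$. In the case of kind $1$ we have more: there is a walk $w$, with all colours in $H$, such that $s^C=(\lambda,q,[w])$ and the state of $s^A$ is $q\cdot w$. Indeed, a compound term has a value of kind $1$ only if an element of kind $0$ is added to or subtracted from one of kind $1$. In $C$ this appends one step to the walk, and in $A$ it performs the corresponding transition.

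Now let $s=t$ be an identity of pocrims. By Lemma~\ref{lem:C}, $s^C=t^C$. If this value is blank or of kind $0$, then $s^A=t^A$. Otherwise $s^A$ and $t^A$ have the same colour, and their states are $q\cdot w$ and $q\cdot w'$ for equivalent walks $w,w'$ with colours in $H$. By Lemma~\ref{lem:reduced} these walks contract to the same reduced walk. By hypothesis, no contraction along the way changes the final state. Hence $s^A=t^A$.
\end{proof}

\subsection{Identities in One Operation}
To express $+$ through $\ast$ we use the disconnected rotation (see Jenei \cite{Jenei}). For any algebra $(B,+,\ast,0)$, let $R(B)$ consist of $B$ and a disjoint copy $\{\bar x:x\in B\}$. Put $1=\bar0$, and extend the operations of $B$ by
\[ \bar x+y=y+\bar x=\overline{x\ast y},\quad \bar x+\bar y=\bar0,\quad x\ast\bar y=0,\quad \bar x\ast y=\overline{x+y},\quad \bar x\ast\bar y=y\ast x. \]

\begin{lemma}\label{lem:rot}
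If $B$ satisfies every identity of pocrims, then the appropriate reduct of $R(B)$ belongs to $\mathcal V$.
\end{lemma}
\begin{proof}
The algebra $B$ is a homomorphic image of a pocrim $P$, and then $R(B)$ is a homomorphic image of $R(P)$. So it suffices to check that $R(P)$ is an involutive pocrim. Place the copy above $P$, with the reverse order. Associativity follows from $(x\ast y)\ast z=x\ast(y+z)$ and $0\ast z=0$. The only nontrivial new instance of residuation concerns $\bar x\le y+\bar z$. This means $z\ast y\le x$, which is equivalent both to $\overline{x+y}\le\bar z$ and to $z\ast x\le y$, as required. Finally, $1\ast x=\bar x$ and $1\ast\bar x=x$.
\end{proof}

Take variables $x$, $z$ and $y_e$ for $e\in\Gamma$. For $u\in\N^\Gamma$, let $y^u$ be the multiset with $u_e$ copies of $y_e$. Let $w=(p_0,\dots,p_n)$ be a rising box all of whose steps have the form $\pm\varepsilon_e$, and put $u_i=p_i-p_0$. Define terms in $\ast$ by
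\[ t_0=z(zx),\qquad t_{i+1}=\begin{cases} z(z\,t_i\,y_e)&\text{if } p_{i+1}=p_i+\varepsilon_e,\\ t_i\,y_e&\text{if } p_{i+1}=p_i-\varepsilon_e.\end{cases} \]

\begin{lemma}\label{lem:identity}
Every BCI-algebra satisfies the identity
\begin{equation}\label{eq:box}
t_n=z(z\,x\,y^{u_n}).
\end{equation}
\end{lemma}
\begin{proof}
Put $a_i=z\,x\,y^{u_i}$. We first note that $z(za_i)=a_i$. One inequality is in \eqref{eq:bci}. For the other, (B3) and \eqref{eq:bci} give
\[ a_i\bigl(z(za_i)\bigr)=z\bigl(z(za_i)\bigr)\,x\,y^{u_i}=z\,a_i\,x\,y^{u_i}=a_ia_i=0. \]
We now prove by induction that
\[ t_i\le za_i\qquad\text{and}\qquad z\,t_i\,y^{u_n-u_i}\le a_n . \]
The terms make sense because $0\le u_i\le u_n$. For $i=0$ both statements are equalities.

For a step $+\varepsilon_e$ we have $zt_i\ge z(za_i)=a_i$. Hence $z\,t_i\,y_e\ge a_{i+1}$ and $t_{i+1}\le za_{i+1}$. The second statement is preserved because $zt_{i+1}\le z\,t_i\,y_e$.

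For a step $-\varepsilon_e$ we have $a_i=a_{i+1}y_e$. Hence $t_{i+1}\le z(a_{i+1}y_e)y_e\le za_{i+1}$ by \eqref{eq:bci}. The second statement is preserved because $z\,t_{i+1}\,y_e=z(t_iy_e)y_e\le zt_i$.

At $i=n$ we obtain $t_n\le za_n$ and $zt_n\le a_n$. The latter is equivalent to $za_n\le t_n$, so (B2) gives \eqref{eq:box}.
\end{proof}

\subsection{The Automaton of a Network}
A \emph{network} is a finite directed graph whose vertices are divided into \emph{low} and \emph{high} ones. Every edge joins a low and a high vertex, in either direction, and is labelled by a letter. The network also specifies an integer $m\ge1$, a letter $e_0$, and distinct low vertices $\vin$ and $\vout$. We require:
\begin{itemize}
\item[\textbf{(N1)}] No edge enters $\vin$, no edge leaves $\vout$, and no edge leaving $\vin$ has label $e_0$.
\item[\textbf{(N2)}] The edges leaving a vertex have distinct labels, and none of these labels occurs on an edge entering that vertex.
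\end{itemize}
An edge labelled $e$ adds $\varepsilon_e$ to a running total if it goes from low to high, and subtracts $\varepsilon_e$ otherwise. We describe it as $+e$ or $-e$ accordingly. The network is \emph{solvable} if there are an initial total in $\N^\Gamma$ of size $m$ and a directed path from $\vin$ to $\vout$ along which the total stays in $\N^\Gamma$. The path may repeat vertices and edges.

Given a network, put $h=m+1$ and $N=|\Gamma|h+2$. Its automaton has the following states:
\begin{itemize}[nosep]
\item $\sigma_r$ for $1\le r\le h+1$, $\mu_r$ for $h\le r<N$, and \emph{dead} states $\delta_r$ for $1\le r<N$, each of size $r$;
\item the vertices, of size $h$ if low and $h+1$ if high, where $\vout$ is identified with $\mu_h$;
\item a state $v^e$ for each vertex $v\neq\vout$ and each label $e$ of an edge entering $v$, of size $h+1$ if $v$ is low and $h$ if $v$ is high.
\end{itemize}
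We write $q\xrightarrow{e}q'$ for a transition by the letter $e$ between the sizes $h$ and $h+1$, in either direction. For nonzero tokens $\tau$ the transitions are:
\begin{itemize}
\item[\textbf{(T1)}] $\sigma_{h+1}\xrightarrow{e_0}\vin\xrightarrow{e_0}\sigma_{h+1}$, and $\vin-\tau=\sigma_{h-|\tau|}$. Apart from $\sigma_{h+1}-e_0$, we put $\sigma_r\pm\tau=\sigma_{r\pm|\tau|}$ whenever this state exists.
\item[\textbf{(T2)}] $v\xrightarrow{e}v'$ for every edge from $v$ to $v'$ with label $e$.
\item[\textbf{(T3)}] $v\xrightarrow{e}v^e\xrightarrow{e}v$ for every state $v^e$.
\item[\textbf{(T4)}] $\mu_r\pm\tau=\mu_{r\pm|\tau|}$ whenever this state exists.
\end{itemize}
All remaining transitions lead to dead states. By (N1) and (N2) these rules do not conflict. From now on, $A$ is the algebra of this automaton.

\begin{lemma}\label{lem:solvable}
If the network is solvable, then $R(A)$ violates a BCI-identity.
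\end{lemma}
\begin{proof}
Let $u$ be the initial total of a solution, and let $p_0$ be a vector of size $1$. Form a walk with unit steps as follows. Ascend from $p_0$ to $p_0+u+\varepsilon_{e_0}$, descend to $p_0+u$, follow the solution, and then ascend to $p_0+(h,\dots,h)$. All totals along the solution are nonnegative and have size at most $h$, so this is a rising box. Its last entry has size $N-1\ge h+2$.

Evaluate \eqref{eq:box} for this box at $z=1$, $x=(\sigma_1,c(p_0))$ and $y_e=e$. For $a,a_1,\dots,a_j\in A$, the definition of $R(A)$ gives
\[ z(z\,a\,a_1\cdots a_j)=(\cdots(a+a_1)+\cdots)+a_j . \]
So the left side follows the run of the box from $\sigma_1$. This run passes through $\sigma_{h+1}$, $\vin$ and $\vout$, and ends at $\mu_{N-1}$. The right side makes only upward transitions from $\sigma_1$, and ends at $\delta_{N-1}$. Thus \eqref{eq:box} fails.
\end{proof}

\begin{lemma}\label{lem:bad}
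Suppose that a box is bad at a state $q$. Then the network is solvable. Moreover, the run of the box uses the transition $\sigma_{h+1}\xrightarrow{e_0}\vin$ and all edges of some path from $\vin$ to $\vout$.
\end{lemma}
\begin{proof}
We may delete immediate repetitions from the box. A constant box is not bad, so its lower and upper ends have sizes $\ell<\ell'$. Every entry of size $\ell$ equals the lower end, and every entry of size $\ell'$ equals the upper end. We call the transition along $(p_0,p_n)$ the \emph{direct step}.

The state $q$ is not dead. Nor is it one of the $\mu_r$: in that case the run and the direct step both end in a state $\mu_{r'}$ if $\ell\ge h$, and both end dead if $\ell<h$. Hence $|q|\le h+1$. Let $S=\{\sigma_1,\dots,\sigma_{h+1},\vin\}$, and note that no transition enters $S$ from outside.

\vspace{0.5em}
\noindent\emph{Case 1: $\ell=h$ and $\ell'=h+1$.} The box consists of an odd number of steps with a single letter $e$. Inspection of (T1)--(T4) shows that if $q\xrightarrow{e}q'$, then two further $e$-steps lead from $q'$ back to $q'$. For example, if $q'$ is a vertex other than $\vin$ and $\vout$, then $e$ labels an edge entering it, and (T3) applies. So the box is not bad.

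\vspace{0.5em}
\noindent\emph{Case 2: $\ell<h$ and $\ell'\le h+1$.} If $q\notin S$, then $|q|\ge h$ and the box is falling. Every state outside $S$ of size $\ell$ is dead, so the box is not bad.

Let $q\in S$. Within these sizes, a run can leave $S$ only by an upward step from $\vin$ with a letter other than $e_0$. An upward step from $\vin$ requires $\ell'=h+1$. In that situation $q\ne\vin$, and each visit to $\vin$ comes from the upper end by the step $-\varepsilon_{e_0}$. The only upward step available within the box is then $+\varepsilon_{e_0}$. So the run stays in $S$. It does not end at $\vin$, since its last step either goes up or ends at size $\ell<h$. The same argument applies to the direct step, so both end at the same $\sigma_r$. Again the box is not bad.

\vspace{0.5em}
\noindent\emph{Case 3: $\ell'\ge h+2$.} The box is rising, and the direct step ends dead. So the run ends at $\mu_{\ell'}$, and on the way it reaches $\vout$ along an edge. Before its first visit to $\vout$, all of its states have size at most $h+1$.

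Suppose that $q$ is not one of the $\sigma_r$. Then $\ell=|q|\ge h$, and $\ell=h$ because $\vout$ is visited. Up to the first such visit, the box therefore consists of pairs of steps $+\varepsilon_e,-\varepsilon_e$. The last pair gives transitions $q'\xrightarrow{e}v\xrightarrow{e}\vout$, where $v$ is a high vertex. The first of these shows that $e$ labels an edge entering $v$, and the second shows that $e$ labels an edge leaving $v$. This contradicts (N2).

So $q$ is one of the $\sigma_r$. The run must enter $\vin$ from $\sigma_{h+1}$ and leave $S$ from $\vin$. From there to $\vout$ it consists of edges and of detours $v\to v^e\to v$, and each detour returns to the same vector. The edges form a path from $\vin$ to $\vout$. Subtracting the lower end of the box from the corresponding entries gives running totals in $\N^\Gamma$, the first of which has size $h-\ell\le m$. Enlarging this initial total to size $m$ gives a solution.
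\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nfb}]
Let $n\ge\max(k,2)$, and let $\Gamma=(\Z/2)^{n+1}$ have basis $e_0,\dots,e_n$. Take $m=1$, and let the network be a single path from $\vin$ to $\vout$ with edges
\[ +e_2,\ -e_1,\ +e_3,\ -e_2,\ \dots,\ +e_n,\ -e_{n-1}. \]
It satisfies (N1) and (N2), and it is solvable with initial total $\varepsilon_{e_1}$. By Lemma~\ref{lem:solvable}, the reduct of the finite algebra $R(A)$ is not in $\mathcal V$.

Any $k$ elements of $R(A)$ lie in $R(A_H)$, where $H$ is the subgroup generated by the at most $k$ colours that occur in them. This is a proper subgroup of $\Gamma$. By Lemma~\ref{lem:bad}, a bad box has a step $\pm\varepsilon_{e_i}$ for each $i=0,\dots,n$, so the colours of its entries cannot all lie in $H$. By Lemmas~\ref{lem:transfer} and~\ref{lem:rot}, the reduct of $R(A_H)$ belongs to $\mathcal V$, and so does the subalgebra generated by the given elements.

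It follows that $R(A)$ satisfies every identity of $\mathcal V$ in at most $k$ variables. These identities therefore do not define $\mathcal V$.
\end{proof}

\section{Proof of PSPACE-Hardness}
A finite basis would allow membership of a finite algebra to be tested in polynomial time. The construction of Section 4 shows that no such test exists unless $\mathrm P=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:hard}
Let $\mathcal V$ be as in Theorem~\ref{thm:nfb}. Deciding whether a finite algebra, given by its operation tables, belongs to $\mathcal V$ is PSPACE-hard under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:solvable} and~\ref{lem:bad}, together with Lemmas~\ref{lem:transfer} and~\ref{lem:rot} for $H=\Gamma$, the reduct of $R(A)$ belongs to $\mathcal V$ if and only if the network is not solvable. Its tables can be computed in time polynomial in $m$, $|\Gamma|$ and the size of the graph. Since PSPACE is closed under complement, it suffices to reduce an arbitrary PSPACE language to solvability, with $m$ and $|\Gamma|$ polynomially bounded.

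Take a deterministic one-tape machine for the language. On the given input it stays within $m$ cells, where $m$ is polynomial in the input length. Let $a_1\cdots a_m$ be the initial tape. We may assume that the machine starts at cell $1$ in state $s_0$, and accepts by reaching cell $1$ in a state $s_{\mathrm{acc}}$ that has no moves.

An \emph{instruction} is a triple $\alpha=(s,j,a)$ of a state, a cell and a tape symbol, for which the machine has a move that stays within the $m$ cells. We use the letters $e_0,f_1,\dots,f_m$, a letter $(j,a)$ for each cell and symbol, and two letters $\alpha,\alpha'$ for each instruction. Identify these with the elements of a cyclic group $\Gamma$ of the appropriate order.

The network has a low vertex $(s,j)$ for each state and cell, and $\vout=(s_{\mathrm{acc}},1)$. From a new vertex $\vin$ to $(s_0,1)$ there is a path
\[ +(1,a_1),\ -f_1,\ \dots,\ +(m,a_m),\ -f_m. \]
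If the instruction $\alpha=(s,j,a)$ writes $b$, enters state $s'$ and moves to cell $j'$, then from $(s,j)$ to $(s',j')$ there is a path
\[ +\alpha,\ -(j,a),\ +\alpha',\ -\alpha,\ +(j,b),\ -\alpha'. \]
All interior vertices of these paths are new. Consecutive labels on each path differ. At a vertex $(s,j)$, the outgoing labels are distinct unprimed instructions, and the incoming labels are primed instructions or $f_m$. So (N1) and (N2) hold.

The letters $f_j$ are never added, so the initial total of a solution must be $\varepsilon_{f_1}+\dots+\varepsilon_{f_m}$. On reaching $(s_0,1)$, the total then records the initial tape. Whenever the total at $(s,j)$ records a tape, the path of $(s,j,a)$ can be completed exactly when cell $j$ holds $a$, and afterwards the total records the next tape. Hence the network is solvable if and only if the machine accepts.
\end{proof}

\section{Conclusion}
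The quasi-identity (B2) plays very different roles in the three classes. For BCH-algebras, its entire equational content is expressed by (B4) and (B5). For BCI- and BCK-algebras, its equational consequences cannot be derived from valid identities in any fixed number of variables, and checking all of them in a finite algebra is PSPACE-hard. In particular, an equational prover supplied with finitely many BCK-identities must miss some identity that already holds in all BCI-algebras.

Theorem~\ref{thm:hard} is only a lower bound. We do not know whether membership of a finite algebra in $\HH(\BCK)$ is decidable.

\section{Data and Code Availability}
The proofs do not depend on any computation, and there are no accompanying data or programs.

\end{document}
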